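# A short proof of the complexity bounds for derivative-free separable regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give one short proof of the two worst-case iteration bounds of Custódio, Garmanjani and Raydan for their derivative-free separable regularization method. We keep their hypotheses of smoothness, model accuracy and model decrease. The method imposes a lower bound on the step, so every iteration lowers the objective by a fixed amount, and no estimate of the gradient at the iterates is needed. Their stationarity assumption on the subproblem can therefore be dropped, and the bound for fully-quadratic models improves by a factor of at least $\sqrt n$. The argument also shows that model decrease must eventually fail if the objective is bounded below. In a separate complement we remove that hypothesis for such objectives: with globally solved subproblems and a step bound tuned to the tolerance, a rejected trial supplies an approximate stationary point.

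**AMS Subject Classification:** 90C30, 65K05, 90C56.

**Keywords:** Derivative-free optimization, separable regularization, fully-linear models, fully-quadratic models, worst-case complexity.

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is smooth but only its values can be computed.

Custódio, Garmanjani and Raydan [6] proposed for (1) a derivative-free version of the separable cubic regularization method of Martínez and Raydan [11]. It regularizes a quadratic model with a term of order $p=2$ if the model is fully-linear, and of order $p=3$ if it is fully-quadratic. Each step must have length at least $\xi/\sigma$, where $\sigma$ is the regularization parameter and $\xi>0$ is fixed. They point to Cartis and Scheinberg [3] for a similar device.

The main results of [6] are its Theorems 4.1 ($p=2$) and 4.2 ($p=3$). They assume smoothness, model accuracy and model decrease (Assumptions 3.1 and 4.1 below), and also approximate stationarity of interior subproblem solutions. They state that the number of iterations with $\|\nabla f(x_{k+1})\|>\epsilon$ and $f(x_{k+1})>f_{min}$ is at most

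$$\frac{n^{p/2-1}\,(f(x_0)-f_{min})}{\alpha\min\{(\xi/\sigma_{max})^p,\ (\epsilon/\kappa)^{p/(p-1)}\}}. \tag{2}$$

Here $\alpha$ is the sufficient decrease parameter, and $\sigma_{max}$ and $\kappa$ are constants recalled in Section 4.

The proof in [6], the only one known to us, follows the usual pattern for regularization methods [1, 11], once for each $p$. It bounds $\sigma$, bounds the new gradient in terms of the step, and then distinguishes three possible positions of the step in the feasible set. We show that only the first of these stages is needed. Under Assumptions 3.1 and 4.1 alone, the number of *all* iterations with $f(x_{k+1})>f_{min}$ is at most

$$\frac{f(x_0)-f_{min}}{\alpha\,(\xi/\sigma_{max})^p}, \tag{3}$$

with the same $\sigma_{max}$. This never exceeds (2).

The ingredients are known. The bound on $\sigma$ is the Taylor computation of [6, Lemmas 4.2 and 4.5], which we prove again in one piece. Counting steps by a uniform decrease is standard in direct search, see Vicente [14] and especially Konečný and Richtárik [10]. It is also standard in derivative-free trust-region methods [4, 8]. Our observation is that this count applies directly to the method of [6] and replaces the rest of its analysis. We do not aim at the best dependence on $n$: other methods, based on finite differences, need only $\mathcal O(n\epsilon^{-2})$ evaluations for Lipschitz gradients [9] and $\mathcal O(n^{3/2}\epsilon^{-3/2})$ for Lipschitz Hessians [7].

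Sections 2 and 3 describe the models and their accuracy. Section 4 states the algorithm, and Subsection 4.1 contains the entire proof of (2) and (3). Subsection 4.2, which that proof does not use, deals with the failure of model decrease. Section 5 gives an example, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_p$ for the $\ell_p$ norm, and $B(x;r)$ for the closed Euclidean ball. By Hölder's inequality, $\|y\|^p\le n^{p/2-1}\|y\|_p^p$ for $p\in\{2,3\}$.

## 2 Separable Regularized Models

Fix $p\in\{2,3\}$. Given a vector $g$ and a symmetric matrix $H$, the change $f(x+s)-f(x)$ is modeled by

$$q(s)=g^\top s+\tfrac12 s^\top Hs .$$

Write $H=Q\,\mathrm{diag}(d_1,\dots,d_n)\,Q^\top$ with $Q$ orthogonal, and let $b=Q^\top g$. In the variables $y=Q^\top s$, the regularized model with parameter $\sigma>0$ is

$$m(y)=q(Qy)+\frac{\sigma}{p!}\|y\|_p^p=\sum_{i=1}^n h_i(y_i),\qquad h_i(z)=b_iz+\frac{d_i}{2}z^2+\frac{\sigma}{p!}|z|^p. \tag{4}$$

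With $r=\xi/\sigma$ and $\Delta>r$, the subproblem of [6] is

$$\min\ m(y)\quad\text{subject to}\quad r\le\|y\|_\infty\le\Delta. \tag{5}$$

## 3 Accuracy of Fully-linear and Fully-quadratic Models

In [6] the models are fully-linear ($p=2$) or fully-quadratic ($p=3$) on $B(x;r)$, in the sense of [5]. In the first case their Hessians are also assumed bounded. We need the resulting error bounds only at the center of the ball.

**Assumption 3.1** *If $p=2$, then $\nabla f$ is Lipschitz continuous with constant $L_g$, and each model used at a point $x$ with radius $r$ satisfies*

$$\|\nabla f(x)-g\|\le\kappa_{eg}r,\qquad \|H\|\le\kappa_H. \tag{6}$$

*If $p=3$, then $\nabla^2 f$ is Lipschitz continuous with constant $L_H$, and each such model satisfies*

$$\|\nabla f(x)-g\|\le\kappa_{eg}r^2,\qquad \|\nabla^2f(x)-H\|\le\kappa_{eh}r. \tag{7}$$

We will use the usual Taylor estimates [12, Lemmas 1.2.3 and 1.2.4]. A Lipschitz gradient gives

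$$|f(x+s)-f(x)-\nabla f(x)^\top s|\le\tfrac{L_g}{2}\|s\|^2, \tag{8}$$

and a Lipschitz Hessian gives

$$|f(x+s)-f(x)-\nabla f(x)^\top s-\tfrac12s^\top\nabla^2f(x)s|\le\tfrac{L_H}{6}\|s\|^3, \tag{9}$$

$$\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|\le\tfrac{L_H}{2}\|s\|^2. \tag{10}$$

## 4 Complexity of the Separable Regularization Approach

The following is the algorithm of [6], except that Step 3 allows any feasible point of (5), where [6] asks for a solution.

**Algorithm 1**

The data are $x_0\in\mathbb R^n$, positive numbers $\alpha,\sigma_{small},\xi$, and $\eta>1$. Start with $k=0$.

**Step 1:** Set $\sigma=\sigma_{small}$ and take $\Delta>\xi/\sigma_{small}$.

**Step 2:** Set $r=\xi/\sigma$ and obtain $g$ and $H$ from values of $f$ in $B(x_k;r)$.

**Step 3:** Select a feasible point $y$ of (5) and set $s=Qy$.

**Step 4:** If

$$f(x_k+s)\le f(x_k)-\alpha\|y\|_p^p, \tag{11}$$

set $x_{k+1}=x_k+s$, increase $k$ by one and return to Step 1. If not, replace $\sigma$ by $\eta\sigma$ and return to Step 2.

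One pass through Steps 2–4 is a *trial*. It is *accepted* if (11) holds and *rejected* otherwise. Define

$$C=\begin{cases}\frac{L_g}{2}+\kappa_{eg}+\frac{\kappa_H}{2}, & p=2,\\[2pt] \frac{L_H}{6}+\kappa_{eg}+\frac{\kappa_{eh}}{2}, & p=3,\end{cases}\qquad \sigma_*=p!\,(\alpha+n^{p/2-1}C),\qquad \sigma_{max}=\max\{\sigma_{small},\eta\sigma_*\}.$$

This $\sigma_{max}$ is the constant in equations (17) and (25) of [6]. The first trial of an iteration with $\sigma\ge\sigma_*$, if it is reached, is the *threshold trial*. By the update rule, $\sigma\le\sigma_{max}$ up to and including that trial.

### 4.1 Bounds under Model Decrease

The next hypothesis is Assumption 4.2 ($p=2$) or 4.4 ($p=3$) of [6].

**Assumption 4.1** *At every trial, $m(y)\le0$.*

**Lemma 4.1** *Under Assumption 3.1, a trial with $m(y)\le 0$ and $\sigma\ge\sigma_*$ is accepted.*

**Proof** By (6) and (8), or by (7) and (9),

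$$f(x_k+s)-f(x_k)-q(s)\le\begin{cases}\frac{L_g}{2}\|s\|^2+\kappa_{eg}r\|s\|+\frac{\kappa_H}{2}\|s\|^2, & p=2,\\[2pt] \frac{L_H}{6}\|s\|^3+\kappa_{eg}r^2\|s\|+\frac{\kappa_{eh}}{2}r\|s\|^2, & p=3.\end{cases}$$

Since $r\le\|y\|_\infty\le\|y\|=\|s\|$, the right-hand side is at most $C\|y\|^p\le n^{p/2-1}C\|y\|_p^p$. Also, $m(y)\le0$ means $q(s)\le-\frac{\sigma}{p!}\|y\|_p^p$. Hence

$$f(x_k+s)-f(x_k)\le\Big(n^{p/2-1}C-\frac{\sigma}{p!}\Big)\|y\|_p^p\le-\alpha\|y\|_p^p. \qquad\square$$

We can now prove both theorems of [6], in a stronger form.

**Theorem 4.1** *Suppose that Assumptions 3.1 and 4.1 hold and that $f_{min}\le f(x_0)$. Then every iteration of Algorithm 1 ends, and the number of iterations with $f(x_{k+1})>f_{min}$ is at most (3). In particular, for any $\epsilon,\kappa>0$, the number of iterations with $\|\nabla f(x_{k+1})\|>\epsilon$ and $f(x_{k+1})>f_{min}$ is at most (2).*

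**Proof** By Lemma 4.1, each iteration ends no later than its threshold trial, hence with $\sigma\le\sigma_{max}$. The accepted step satisfies $\|y\|_p\ge\|y\|_\infty\ge\xi/\sigma_{max}$, so (11) gives

$$f(x_{k+1})\le f(x_k)-\alpha(\xi/\sigma_{max})^p. \tag{12}$$

Thus $f(x_{k+1})>f_{min}$ implies $(k+1)\,\alpha(\xi/\sigma_{max})^p<f(x_0)-f_{min}$. This proves the bound (3), which is at most (2). $\square$

To count function evaluations, recall that in [6]

$$\kappa=L_g+\kappa_{eg}+\kappa_H+\sigma_{max}+\beta\quad(p=2),\qquad \kappa=\tfrac{L_H}{2}+\kappa_{eg}+\kappa_{eh}+\tfrac{\sigma_{max}}{2}+\beta\quad(p=3).$$

There $\beta>0$ comes from the stationarity assumption. For us it is an arbitrary constant. We adopt the dependence on $n$ used in [6].

**Assumption 4.2** *If $p=2$, then $\kappa_{eg}=\mathcal O(\sqrt n)$ and a model costs $\mathcal O(n)$ evaluations. If $p=3$, then $\kappa_{eg},\kappa_{eh}=\mathcal O(n)$ and a model costs $\mathcal O(n^2)$ evaluations. The quantities $L_g$, $L_H$, $\kappa_H$, $\alpha$, $\beta$, $\eta$, $\sigma_{small}$ and $f(x_0)-f_{min}$ are treated as constants.*

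**Corollary 4.1** *Suppose that Assumptions 3.1, 4.1 and 4.2 hold, and that $\xi$ balances the two terms in (2), that is, $\xi/\sigma_{max}=\Theta((\epsilon/\kappa)^{1/(p-1)})$. Then the number of iterations with $f(x_{k+1})>f_{min}$ is*

$$\mathcal O(n\epsilon^{-2})\quad(p=2),\qquad \mathcal O(n^{9/4}\epsilon^{-3/2})\quad(p=3). \tag{13}$$

*With one model per iteration, the number of function evaluations in these iterations is*

$$\mathcal O(n^2\epsilon^{-2})\quad(p=2),\qquad \mathcal O(n^{17/4}\epsilon^{-3/2})\quad(p=3). \tag{14}$$

*If a new model is paid for at every trial, (14) is multiplied by $\mathcal O(1+\log n)$.*

**Proof** The constants $\sigma_*$, $\sigma_{max}$ and $\kappa$ are $\mathcal O(\sqrt n)$ for $p=2$ and $\mathcal O(n^{3/2})$ for $p=3$. The bound (3) is $\mathcal O((\kappa/\epsilon)^{p/(p-1)})$, which gives (13). An iteration has at most $1+\max\{0,\lceil\log_\eta(\sigma_*/\sigma_{small})\rceil\}=\mathcal O(1+\log n)$ trials, and each trial needs one evaluation besides those for its model. $\square$

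**Remark 4.1** Corollaries 4.1 and 4.2 of [6] charge one model per iteration and give $\mathcal O(n^2\epsilon^{-2})$ and $\mathcal O(n^{19/4}\epsilon^{-3/2})$. Thus (14) recovers the first and improves the second. One model per iteration does suffice when $\sigma_{max}$ is known, because a model satisfying (6) or (7) for the radius $\xi/\sigma_{max}$ satisfies it for every larger radius.

### 4.2 Bounds for Global Subproblem Solutions

By (12), Assumptions 3.1 and 4.1 force $f(x_k)\to-\infty$. So if $f$ is bounded below, model decrease must fail at some trial, and the count above, like the one in [6], covers only the iterations before that failure. It is asserted in [6] that global solutions of (5) always satisfy $m(y)\le m(0)=0$. This is not so, because $0$ is infeasible; see Section 5.

We now show that a rejected threshold trial certifies approximate stationarity, much as an unsuccessful poll does in direct search [10, 14]. The inequality $\lambda_i\ge0$ in the next proof is the one-dimensional form of the global optimality condition for regularized models [2, 13]. The closing gradient estimate is the usual one [1, 6], applied at a point other than the trial point.

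**Lemma 4.2** *Under Assumption 3.1, consider a rejected trial in which $\sigma\ge\sigma_*$ and $y$ is a global solution of (5). Let $t$ be a global minimizer of $m$ on the box $\|t\|_\infty\le\Delta$. Then*

$$\|\nabla f(x_k+Qt)\|\le3\sigma r^{p-1}.$$

*For $p=2$ the same bound holds for $\|\nabla f(x_k)\|$.*

**Proof** By Lemma 4.1, $m(y)>0$, so $m$ is positive on the whole feasible set of (5). As $m(t)\le m(0)=0$, we have $\|t\|_\infty<r<\Delta$. Thus each $t_i$ is an interior minimizer of $h_i$ on $[-\Delta,\Delta]$. After changing the signs of columns of $Q$, we may suppose that $t_i\ge0$.

We first show that

$$\|t\|_p^p\le p\,r^p. \tag{15}$$

For $p=2$ put $\lambda_i=d_i+\sigma$ and $\gamma=0$. For $p=3$ put $\lambda_i=d_i+\sigma t_i/2$ and $\gamma=\sigma/12$. The equation $h_i'(t_i)=0$ reads $b_i=-\lambda_it_i$. Moreover $\lambda_i\ge0$: if $t_i=0$ then $\lambda_i=h_i''(0)\ge0$, and otherwise we use $0\le h_i(-t_i)-h_i(t_i)=2\lambda_it_i^2$. Substitution in (4) gives

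$$h_i(t_i)=-\tfrac12\lambda_it_i^2-\gamma t_i^3,\qquad h_i(r)\le\tfrac12\lambda_ir^2+2\gamma r^3.$$

Choose $j$ with the smallest $\lambda_j$. Replacing $t_j$ by $r$ produces a feasible point of (5), so

$$0<h_j(r)+\sum_{i\ne j}h_i(t_i)\le\frac{\lambda_j}{2}\Big(r^2-\sum_{i\ne j}t_i^2\Big)+\gamma\Big(2r^3-\sum_{i\ne j}t_i^3\Big).$$

Hence either $\sum_{i\ne j}t_i^2<r^2$, or $p=3$ and $\sum_{i\ne j}t_i^3<2r^3$. Since every $t_i<r$, both alternatives imply (15).

Let $u=Qt$. From $\nabla m(t)=0$ we get

$$\|\nabla q(u)\|=\frac{\sigma}{(p-1)!}\Big(\sum_i t_i^{2p-2}\Big)^{1/2}.$$

If $p=2$, then (15) gives $\|u\|\le\sqrt2\,r$ and $\|\nabla q(u)\|\le\sqrt2\,\sigma r$. By (6) and $\sigma\ge2C$, for both $w=x_k+u$ and $w=x_k$,

$$\|\nabla f(w)-\nabla q(u)\|\le L_g\|u\|+\kappa_{eg}r+\kappa_H\|u\|\le2\sqrt2\,Cr\le\sqrt2\,\sigma r.$$

If $p=3$, then (15) gives $\sum_it_i^4\le3r^4$, so $\|\nabla q(u)\|\le\sigma r^2$. It also gives $\|u\|^2\le n^{1/3}\|t\|_3^2\le3\sqrt n\,r^2$. By (7), (10) and $\sigma\ge6\sqrt n\,C$,

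$$\|\nabla f(x_k+u)-\nabla q(u)\|\le\tfrac{L_H}{2}\|u\|^2+\kappa_{eg}r^2+\kappa_{eh}r\|u\|\le9\sqrt n\,Cr^2\le\tfrac32\sigma r^2.$$

In each case the triangle inequality finishes the proof. $\square$

Computing $t$ takes $n$ one-dimensional minimizations and no evaluation of $f$.

**Theorem 4.2** *Suppose that Assumption 3.1 holds, that $f\ge f_{min}$ on $\mathbb R^n$, and that Step 3 always returns a global solution of (5). Given $\epsilon\in(0,1]$, take $\xi=\epsilon/3$ if $p=2$ and $\xi=\sqrt{\epsilon\sigma_*/3}$ if $p=3$. Then some threshold trial is rejected, and the index $K$ of the first iteration in which this happens is at most (3). At that trial, with $t$ as in Lemma 4.2,*

$$\|\nabla f(x_K+Qt)\|\le\epsilon,$$

*and for $p=2$ also $\|\nabla f(x_K)\|\le\epsilon$. Under Assumption 4.2, the work up to that trial obeys (13) and (14), with models charged as in Corollary 4.1.*

**Proof** Until a threshold trial is rejected, every iteration ends with $\sigma\le\sigma_{max}$ and hence satisfies (12). As $f\ge f_{min}$, the index $K$ exists and is at most (3). Lemma 4.2 bounds the gradients in question by

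$$3\sigma r^{p-1}=3\xi^{p-1}/\sigma^{p-2}\le3\xi^{p-1}/\sigma_*^{p-2}=\epsilon.$$

Under Assumption 4.2 we have $\sigma_{max}=\mathcal O(\sigma_*)$, because $\sigma_*\ge p!\,\alpha$. So (3) is $\mathcal O((\sigma_*/\epsilon)^{p/(p-1)})$, which gives (13). The evaluations in iterations $0,\dots,K$, up to the rejected threshold trial, are counted as in Corollary 4.1. $\square$

## 5 An Illustrative Example

Take $n=1$ and $f(x)=x^2/2$, with the exact model $g=x_k$, $H=1$. If $|x_k|\le r/2$, every feasible $y$ satisfies

$$m(y)>x_ky+\tfrac12y^2=f(x_k+y)-f(x_k)\ge0.$$

So even a global solution of (5) violates model decrease, and the trial is rejected.

Now let $p=3$, choose $\xi$ as in Theorem 4.2, and let $\bar r$ be the radius at the threshold trial. From $x_0=\bar r/2$, all trials up to and including the threshold trial are rejected, so $K=0$. However, $|f'(x_0)|=\bar r/2$ is a fixed positive multiple of $\sqrt\epsilon$, which exceeds $\epsilon$ for small $\epsilon$. Thus, for $p=3$, the point $x_K+Qt$ in Theorem 4.2 cannot be replaced by $x_K$.

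## 6 Conclusions and Final Remarks

Both iteration bounds of [6] follow from one Taylor estimate and the lower bound on the step. The proof needs neither the stationarity hypotheses (Assumptions 4.3 and 4.5 of [6]) nor the gradient estimates (Lemmas 4.3 and 4.6 of [6]), and it makes no distinction between interior and boundary steps.

The model decrease hypothesis of [6] cannot hold forever when $f$ is bounded below. Theorem 4.2 covers that case when the subproblems are solved globally, with two limitations. First, recognizing the threshold trial, and choosing $\xi$ for $p=3$, require upper bounds on the constants of Assumption 3.1; the choice of $\xi$ in [6] also depends on these constants. Second, for $p=3$ the guarantee concerns an auxiliary point. Without model decrease, we do not claim an $\mathcal O(\epsilon^{-3/2})$ bound for the iterates themselves.

## References

[1] Birgin E.G., Gardenghi J.L., Martínez J.M., Santos S.A., and Toint Ph.L.: Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.*, **163**, 359–368 (2017)

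[2] Cartis C., Gould N.I.M., and Toint Ph.L.: Adaptive cubic regularisation methods for unconstrained optimization. Part I: motivation, convergence and numerical results. *Math. Program.*, **127**, 245–295 (2011)

[3] Cartis C. and Scheinberg K.: Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Math. Program.*, **169**, 337–375 (2018)

[4] Chaudhry A. and Scheinberg K.: On complexity of model-based derivative-free methods. arXiv:2510.14935 (2025)

[5] Conn A.R., Scheinberg K., and Vicente L.N.: *Introduction to Derivative-Free Optimization*, SIAM, Philadelphia (2009)

[6] Custódio A.L., Garmanjani R., and Raydan M.: Derivative-free separable quadratic modeling and cubic regularization for unconstrained optimization. *4OR* (2024), doi:10.1007/s10288-023-00541-9. Numbering follows the manuscript of March 10, 2023.

[7] Doikov N. and Grapiglia G.N.: First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412 (2023)

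[8] Garmanjani R., Júdice D., and Vicente L.N.: Trust-region methods without using derivatives: Worst case complexity and the nonsmooth case. *SIAM J. Optim.*, **26**, 1987–2011 (2016)

[9] Grapiglia G.N.: Worst-case evaluation complexity of a derivative-free quadratic regularization method. *Optimization Letters*, **18**, 195–213 (2024)

[10] Konečný J. and Richtárik P.: Simple complexity analysis of simplified direct search. arXiv:1410.0390 (2014)

[11] Martínez J.M. and Raydan M.: Cubic-regularization counterpart of a variable-norm trust-region method for unconstrained minimization. *J. Global Optim.*, **68**, 367–385 (2017)

[12] Nesterov Y.: *Introductory Lectures on Convex Optimization*, Kluwer Academic Publishers, Dordrecht (2004)

[13] Nesterov Y. and Polyak B.T.: Cubic regularization of Newton method and its global performance. *Math. Program.*, **108**, 177–205 (2006)

[14] Vicente L.N.: Worst case complexity of direct search. *EURO Journal on Computational Optimization*, **1**, 143–153 (2013)
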